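# WHEN IS THE FUNCTIONAL LOCAL LINEAR ESTIMATOR A DISTRIBUTION FUNCTION? LOCATING FUNCTIONS AND LINEAR ORDERS

Claude

*Autonomous unpublished manuscript*

We study the local linear estimator of a conditional distribution function with a covariate in a semi-metric space. Its locating function is assumed comparable to the distance and Lipschitz in both arguments. Let $S$ be a bounded set on which small ball probabilities are uniformly comparable. Unless $S$ has a linear order compatible with its distance, there are points of $S$ and arbitrarily small bandwidths at which negative weights are unavoidable in large samples. The usual balance hypothesis therefore forces such an order. When $S$ is compact, connected and carries the covariate, we determine all models in which the weights can be nonnegative, up to an equivalent metric. We also prove that an arbitrary metric space has such an order if and only if one can select a point from each pair in a Lipschitz way.

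*Keywords:* functional data, local linear estimator, conditional distribution, locating function, small ball probability, monotone metric space

*Classification:* 62G08, 62R10, 54F05, 54C65

## 1. INTRODUCTION

A local linear estimate of a conditional distribution function may decrease or leave $[0,1]$, because some of its weights may be negative. For a real covariate this is well known, see Hall et al. [7]. It matters in particular when the estimate is inverted to obtain quantiles.

For functional covariates, Barrientos-Marin et al. [2] replaced the difference $X_i-x$ by a real number $\beta(X_i,x)$, where $\beta$ is called a locating function. Their method was applied to conditional densities and distribution functions by Demongeot et al. [3, 4]. Uniform rates were given by Messaci et al. [14], by Hebchi and Chouaf [8] and, for dependent data, by Matsuoka and Torrent [13]. These uniform theorems assume that $|\beta|$ is comparable to the distance, that $\beta$ is Lipschitz, and that its local mean is negligible. They do not determine which spaces carry such a function.

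Starting from [8], we ask the following question, which we have not found in the literature. *On which sets of curves can $\beta$ be chosen so that the estimator is a distribution function, or so that these hypotheses hold?*

The answer involves a notion from metric geometry, see Nekvinda and Zindulka [16] and Keleti et al. [11]. A metric space is *$M$-monotone* if it has a linear order such that
$$p\le v\le q\quad\Longrightarrow\quad \max\{d(p,v),d(v,q)\}\le M\,d(p,q). \tag{1}$$
It is *monotone* if this holds for some $M\ge1$. We show that, when $\beta$ is Lipschitz in both arguments, the hypotheses above can hold uniformly only on monotone sets. They therefore fail on every set of positive probability for Gaussian curves of rank at least two, and for the curves simulated in [8].

The closest earlier results are topological. Eilenberg [5] proved that a connected space can be ordered exactly when its square minus the diagonal is disconnected. Van Mill and Wattel [15] proved that a compact Hausdorff space is orderable when one can select a point from each pair continuously. Without compactness this fails, even in a weak form [10]. These theorems give no inequality such as (1). Kovalev [12] observed that the minimum is a Lipschitz map on arcs satisfying (1). We prove the converse, from a Lipschitz selection to an order, in every metric space. In the statistical problem even the selection has to be constructed, since $\beta$ need not be antisymmetric.

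Sections 2 and 3 give the model and the assumptions. The results are stated in Section 4, applied in Section 5 and illustrated in Section 6. The proofs are in the Appendix.

## 2. THE MODEL

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$. We identify curves at distance zero and assume that $(\mathcal F,d)$ is a separable metric space. Write $P$ for the law of $X$, $B(x,h)$ for the closed ball, and $\phi_x(h)=P(B(x,h))$. Two metrics are *equivalent* if their ratio lies between two positive constants.

Let $H$ be a distribution function, $K$ a kernel, and $h,h_H$ two bandwidths. Put
$$K_i=K(d(X_i,x)/h),\qquad \beta_i=\beta(X_i,x),\qquad \hat m_l=\frac1n\sum_iK_i\beta_i^l .$$
The estimator is the intercept in the least squares regression of $H((y-Y_i)/h_H)$ on $\beta_i$, with weights $K_i$:
$$\hat F^x(y)=\sum_{j=1}^n w_j\,H\Big(\frac{y-Y_j}{h_H}\Big),\qquad w_j=\frac{K_j(\hat m_2-\beta_j\hat m_1)}{n(\hat m_0\hat m_2-\hat m_1^2)} . \tag{2}$$
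This is formula (2) of [8], in which the response should carry the index $j$. Note that $\sum_jw_j=1$ and $\sum_jw_j\beta_j=0$.

We call the estimator *proper at $x$* if the denominator is positive and all $w_j\ge0$. This says exactly that $\hat F^x$ is a distribution function for all possible values of the responses. Indeed, if the responses with negative weights lie far to the left and the others far to the right, then $\hat F^x(0)$ is close to $-\sum_jw_j^-$, where $w^-=\max(-w,0)$.

## 3. ASSUMPTIONS

Throughout, $S\subset\mathcal F$ is a bounded set. We use the following conditions.

**(A1)** There are $h_0>0$ and $C_0\ge1$ such that $0<\phi_x(h)\le C_0\phi_{x'}(h)$ for all $x,x'\in S$ and $0<h\le h_0$.

**(A2)** For some $\Lambda\ge1$, $\beta$ is a *$\Lambda$-locating function*: on $\mathcal F\times\mathcal F$ we have $\beta(x,x)=0$ and $|\beta|\ge d$, and $\beta$ is $\Lambda$-Lipschitz in each argument.

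**(A3)** $K:[0,\infty)\to[0,1]$ is nonincreasing, vanishes on $(1,\infty)$, and $\kappa=K(1/2)>0$. The bandwidths $h=h_n$ tend to $0$, and $h_{n+1}\ge\rho h_n$ for some $\rho\in(0,1)$.

**(A4)** For each $x\in S$,
$$h_n\int_{B(x,h_n)}\beta(u,x)\,dP(u)=o\Big(\int_{B(x,h_n)}\beta^2(u,x)\,dP(u)\Big).$$

In one corollary, (A1) can be replaced by:

**(A1′)** For each $x\in S$ there is $c>0$ such that $\int_{B(x,h_n)}\beta^2(u,x)\,dP(u)\ge c\,h_n^2\phi_x(h_n)>0$ for all large $n$.

Condition (A1) is the first half of (H1) in [8]. Condition (A4) is the second half of (H6), and (A1′) is the bound that the first half of (H6) is meant to provide.

Condition (A2) implies $|\beta|\le\Lambda d$. Since rescaling $\beta$ does not change (2), it corresponds to (H3), with one difference. In [8] the Lipschitz condition is stated for the first argument, on $S$, and is applied to the second. We impose it on both, throughout $\mathcal F$. Theorem 4.9 treats either one-argument version for connected supports, and Example 6.3 shows that the difference matters in general.

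The projections $\langle\theta,u-x\rangle$ used in numerical work violate the lower bound in (H3) on linear spaces of dimension at least two. Our results do not concern that choice.

## 4. MAIN RESULTS

**Theorem 4.1.** Assume (A1) and (A3). Fix $\Lambda\ge1$ and put $\eta=(\kappa/(768\,C_0\Lambda))^3$. If $S$ is not monotone, then for infinitely many $n$ there is a point $x_n\in S$ with the following properties.

(i) With probability at least $1-4\exp(-n\phi_{x_n}(\eta h_n)/8)$, simultaneously for all $\Lambda$-locating functions, the weights at $x_n$ are defined and
$$\sum_jw_j^-\ge\eta .$$

(ii) For every $\Lambda$-locating function,
$$\Lambda h_n\Big|\int_{B(x_n,h_n)}\beta(u,x_n)\,dP(u)\Big|>\int_{B(x_n,h_n)}\beta^2(u,x_n)\,dP(u).$$

The points $x_n$ do not depend on $\beta$. Thus (i) also covers $\Lambda$-locating functions that depend on the bandwidth or on the data.

**Corollary 4.2.** Assume (A2)–(A4), and either (A1) or (A1′). Then $S$ is a countable union of monotone sets. If the assumptions hold uniformly in $x\in S$, then $S$ is monotone.

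Theorem 4.1 rests on four lemmas. A *tournament* on a set chooses exactly one of $p\to q$ and $q\to p$ for each pair of distinct points; it need not be transitive. An *$r$-chain* is a finite sequence whose consecutive points are at distance at most $r$.

**Lemma 4.3.** Suppose that a metric space $E$ has a tournament such that, for some $C\ge1$,
$$p\to v\to q\quad\Longrightarrow\quad\max\{d(p,v),d(v,q)\}\le C\,d(p,q). \tag{3}$$
Then $E$ is $C^3$-monotone. This applies in particular if some $b:E\times E\to\mathbb R$ is $C$-Lipschitz in its first argument, with $|b|\ge d$ and $b(p,q)b(q,p)<0$ for $p\ne q$.

Under (A2), the sign $s=\operatorname{sign}\beta$ is *stable*, in the sense that
$$d(u,u')<d(u,x)/\Lambda\quad\Longrightarrow\quad s(u',x)=s(u,x)\ \text{ and }\ s(x,u')=s(x,u). \tag{4}$$

**Lemma 4.4.** Let $s$ be a function with values $\pm1$ on ordered pairs of distinct points, satisfying (4). Let $u,v,x$ be distinct, and suppose that $x$ is joined to $u$ by an $r$-chain with $\Lambda^2r<d(v,x)$. Then $s(v,x)\in\{s(u,x),s(v,u)\}$.

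**Lemma 4.5.** Assume (A3), and suppose that $S$ is not monotone. For all $\Lambda\ge1$, $\eta\in(0,1)$ and $n_0$, there are $n\ge n_0$ and $x\in S$ such that, with $h=h_n$:

(a) for every $\Lambda$-locating function, $\beta(\cdot,x)$ has constant sign on $\{v\in\mathcal F:\eta h\le d(v,x)\le h\}$;

(b) $S$ contains an $\eta h$-chain from $x$ to a point at distance at least $h$ from $x$.

**Lemma 4.6.** Assume (A1). Let $x\in S$, $h\le h_0$ and $0<\theta\le\theta'\le1$. If $S$ contains a $\theta h$-chain from $x$ to a point at distance at least $h$ from $x$, then
$$\phi_x(\theta h)\le8C_0\,\frac{\theta}{\theta'}\,\phi_x(\theta'h).$$

Lemma 4.3 also yields the Lipschitz form of the van Mill–Wattel theorem. A *selection* assigns to each set of a family one of its points. Families of sets carry the Hausdorff distance.

**Theorem 4.7.** For any metric space $E$, the following are equivalent.

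(a) $E$ is monotone.

(b) $E$ has a locating function with $\beta(u,x)=-\beta(x,u)$.

(c) The subsets of $E$ with one or two points have a Lipschitz selection.

(d) The nonempty finite subsets of $E$ have a Lipschitz selection.

For connected supports, Theorem 4.1 has a converse, and the model is determined by its small ball function. Fix $x_0\in S$ and put $\omega(t)=\inf\{h>0:\phi_{x_0}(h)\ge t\}$ for $0\le t\le1$.

**Theorem 4.8.** Let $S=\mathcal F$ be compact and connected, with more than one point. Assume (A1), and let $K$ be as in (A3). The following are equivalent.

(a) For some equivalent metric, some locating function and some $x,h,n$, the estimator is proper at $x$ with positive probability.

(b) $S$ is monotone.

(c) There are a homeomorphism $\gamma:[0,1]\to S$ and a constant $C$ such that $X=\gamma(U)$ with $U$ uniform on $[0,1]$, and
$$C^{-1}\omega(|t-t'|)\le d(\gamma(t),\gamma(t'))\le C\,\omega(|t-t'|).$$

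When these hold, there are an equivalent metric $d'$ and a locating function with two further properties on each set $S_\varepsilon=\gamma([\varepsilon,1-\varepsilon])$, $0<\varepsilon<1/2$. First, (A4) holds uniformly. Second, if $h_n\to0$ and
$$\frac n{\ln n}\inf_{x\in S_\varepsilon}\mathbb P\big(d'(X,x)\le h_n/2\big)\to\infty,$$
then almost surely, for all large $n$, the estimator is proper at every point of $S_\varepsilon$.

The endpoints must be excluded. If $x$ is an endpoint, then $S\setminus\{x\}$ is connected, so $\beta(\cdot,x)$ does not change sign.

The last result covers the Lipschitz condition as printed in [8], and its second-argument version in [13, 14], when $S$ is connected and carries $X$.

**Theorem 4.9.** Let $S=\mathcal F$ be connected, assume (A1), and let $h_n\to0$. Let $\beta$ be a Borel function with $d\le|\beta|\le\Lambda d$ which is $\Lambda$-Lipschitz in one of its two arguments. If (A4) holds at $P$-almost every $x$, then $X$ lies almost surely in a countable union of monotone Borel sets.

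## 5. APPLICATION: CURVES WITH TWO DEGREES OF FREEDOM

One might hope to recover the hypotheses by discarding some of the curves, for instance by keeping a Cantor set of positive probability. This is impossible as soon as the curves depend on two continuous parameters.

**Corollary 5.1.** Let $X=\Gamma(V,Z)$, where $V$ has a density on an open subset of $\mathbb R^2$, $Z$ is independent of $V$, $\Gamma$ is measurable, and each $\Gamma(\cdot,z)$ is locally bi-Lipschitz. Then the assumptions of Corollary 4.2 hold on no Borel set $S$ of positive probability. This remains true if $\mathcal F$ is first replaced by any Borel subset of positive probability, and $P$ by the conditional law on that subset.

The corollary applies to a Gaussian element of a Hilbert space whose covariance has rank at least two: take for $V$ the first two principal scores.

It also applies to the curves $X(t)=1-\alpha\sin(2\Omega t)+\Omega t$ of [8, Section 6], with the $L^2$ distance and $V=(\alpha,\Omega)$. The two partial derivatives are $-\sin(2\Omega t)$ and $t(1-2\alpha\cos(2\Omega t))$. Both are nonzero and analytic in $t$, and only the first is bounded on $\mathbb R$. They are thus linearly independent on every interval, so the parametrization is locally bi-Lipschitz.

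## 6. EXAMPLES

**Example 6.1.** Let $g$ be continuous, concave and strictly increasing, with $g(0)=0$. Take $X(t)=g(|t-U|)$ on $[0,1]$, with $U$ uniform and the supremum distance. The curves with parameters $a$ and $a'$ are at distance $g(|a-a'|)$, and $g^{-1}(h)\le\phi_x(h)\le2g^{-1}(h)$ for small $h$. The conditions of Theorem 4.8 hold. In particular, small ball probabilities of order $\exp(-1/h^2)$ are compatible with (A1)–(A4).

**Example 6.2.** Let $S=\mathcal F=(\mathbb Z/5\mathbb Z)^{\mathbb N}$ with the uniform product law. If $u$ and $x$ first differ at index $k$, put $d(u,x)=2^{-k}$. Let $\beta=d$ if $u_k-x_k=\pm1$, and $\beta=-d$ otherwise. Then (A1) holds, (A2) holds with $\Lambda=2$, and the left side of (A4) is zero. Here $\beta$ is symmetric, so the order in Corollary 4.2 is not in general given by the sign of $\beta$.

**Example 6.3.** Let $X$ be uniform on $[-1,1]^3$ and $S=[-\frac12,\frac12]^2\times\{0\}$. Put $\beta(u,x)=|u-x|$ if $u_3\ge0$, and $\beta(u,x)=-|u-x|$ otherwise. This function is Lipschitz in $x$, and Lipschitz in $u$ on $S$. Conditions (A1) and (A4) hold, but the square $S$ is not monotone, by the proof of Corollary 5.1. So the Lipschitz condition in (A2) cannot in general be restricted to $S$ when $P(S)=0$.

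## 7. APPENDIX

Three devices are borrowed. Sorting a tournament by pivots is used, for another purpose, by Ailon et al. [1]. The graph in the proof of Lemma 4.5 is a metric analogue of Eilenberg's deleted square [5] and of the implication classes of comparability graphs [6]. The map $T$ in the proof of Theorem 4.8 appears in [11], and related parametrizations are known for bi-Lipschitz homogeneous curves [9].

**Proof of Lemma 4.3.** Write $p\rightharpoonup q$ if $p\to q$ or $p=q$. Then (3) holds with $\rightharpoonup$ in place of $\to$. If $p\rightharpoonup v\rightharpoonup q$, then for every $t\in E$,
$$d(v,t)\le C\max\{d(p,t),d(q,t)\}, \tag{5}$$
because either $p\rightharpoonup v\rightharpoonup t$ or $t\rightharpoonup v\rightharpoonup q$.

Suppose first that $E$ is finite. Choose any pivot $z$. Place the points $y\to z$ before it and the other points after it, and repeat within each part. In the resulting order, every interval $[p,q]$ contains a point $z$ such that
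$$y\rightharpoonup z\ \text{ for }y\in[p,z],\qquad z\rightharpoonup y\ \text{ for }y\in[z,q].$$
Indeed, the first pivot chosen in $[p,q]$ was compared with all its other points. Call it the pivot of $[p,q]$.

Let $p\le v\le q$, $D=d(p,q)$ and $t\in\{p,q\}$. Let $z$ be the pivot of $[p,q]$. By symmetry we may assume $v\le z$. Let $z'$ be the pivot of $[p,v]$. Then
$$p\rightharpoonup z\rightharpoonup q,\qquad p\rightharpoonup z'\rightharpoonup z,\qquad z'\rightharpoonup v\rightharpoonup z .$$
Three applications of (5) give $d(z,t)\le CD$, $d(z',t)\le C^2D$ and $d(v,t)\le C^3D$. This is (1).

For infinite $E$, the order axioms and (1) with $M=C^3$ are closed conditions on the compact space $\{0,1\}^{E\times E}$. Each involves finitely many points, so the finite case gives the finite intersection property.

For the last assertion, put $p\to q$ when $b(q,p)>0$. If $p\to v\to q$, then $b(p,v)<0<b(q,v)$. Hence $d(p,v)+d(v,q)\le b(q,v)-b(p,v)\le C\,d(p,q)$. □

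**Proof of Lemma 4.4.** Let $y_0=x,\dots,y_k=u$ be the chain, and let $j$ be the last index with $d(y_j,\{v,x\})\le\Lambda r$. For $i>j$, we have $d(y_{i-1},y_i)<d(y_i,\{v,x\})/\Lambda$. Applying (4) backwards from $u$, we find that $y_j\notin\{v,x\}$ and
$$s(y_j,x)=s(u,x),\qquad s(v,y_j)=s(v,u).$$
Now $\Lambda r<d(v,x)/\Lambda$. If $d(y_j,v)\le\Lambda r$, then (4) gives $s(v,x)=s(y_j,x)$. If $d(y_j,x)\le\Lambda r$, it gives $s(v,x)=s(v,y_j)$. □

**Proof of Lemma 4.5.** Put
$$\delta=\min\Big\{\frac1{2\Lambda},\frac{h_{n_0}}{\operatorname{diam}S}\Big\},\qquad \varepsilon=\frac{\rho\eta\delta}{2\Lambda^2}.$$
Form a graph whose vertices are the ordered pairs of distinct points of $S$. Join $(p,v)$ to $(q,v)$, and $(v,p)$ to $(v,q)$, whenever
$$d(p,q)<\varepsilon\max\{d(p,v),d(q,v)\}.$$
The flip $(p,q)\mapsto(q,p)$ is an automorphism of this graph. By (4), the sign $s$ of any $\Lambda$-locating function is constant on each component.

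Suppose that no component is mapped to itself by the flip. Choose one component from each couple that the flip exchanges, and write $p\to q$ when $(p,q)$ lies in a chosen component. This is a tournament. If $p\to v\to q$, then $(p,v)$ is chosen and $(q,v)$ is not, so they are not joined. Thus (3) holds with $C=1/\varepsilon$. By Lemma 4.3, $S$ is monotone, contrary to assumption.

Hence some finite path joins a pair to its flip. Followed by its flipped copy, it forms a closed walk. Let $(u,x)$ be a vertex of this walk with the largest distance $D=d(u,x)$. The walk also contains $(x,u)$, so $s(u,x)=s(x,u)$. Along the walk from $(u,x)$ to $(x,u)$, the second coordinates form an $r$-chain in $S$ from $x$ to $u$, with $r=\varepsilon D$.

We have $\delta D\le h_{n_0}$. Let $n\ge n_0$ be the first index with $h_n\le\delta D$, and put $h=h_n$. Then $h\ge\rho\delta D$, so
$$\Lambda^2r<\eta h,\qquad h<D/\Lambda .$$
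This proves (b). If $\eta h\le d(v,x)\le h$, then (4) gives $s(v,u)=s(x,u)=s(u,x)$. Lemma 4.4 now gives $s(v,x)=s(u,x)$, which proves (a). □

**Proof of Lemma 4.6.** The claim is trivial if $\theta'\le8\theta$. Otherwise there are at least $\theta'/(8\theta)$ integers $j\ge0$ with $(4j+2)\theta\le\theta'$. For each of them, let $z_j$ be the first point of the chain with $d(z_j,x)\ge4j\theta h$. Then $d(z_j,x)\le(4j+1)\theta h$. The balls $B(z_j,\theta h)$ are therefore disjoint and contained in $B(x,\theta'h)$. By (A1), each has probability at least $\phi_x(\theta h)/C_0$. □

**Proof of Theorem 4.1.** Put
$$a=\frac{\kappa}{192C_0},\qquad\theta_1=\frac a2,\qquad\theta_2=\frac{\theta_1^2}{4\Lambda^2},\qquad\theta_3=a\theta_2 ,$$
so that $\eta=\theta_3/(4\Lambda)$. Take $x$ and $h=h_n\le h_0$ from Lemma 4.5, with $n$ as large as we wish. Write $B_\theta=B(x,\theta h)$.

Consider any probability measure $Q$ such that
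$$Q(B_\theta)\le2P(B_\theta)\ \text{ for }\theta\in\{\theta_1,\theta_3\},\qquad Q(B_\theta)\ge\tfrac12P(B_\theta)\ \text{ for }\theta\in\{\tfrac12,\theta_2\}. \tag{6}$$
By Lemma 4.6,
$$Q(B_{\theta_1})\le\frac\kappa6\,Q(B_{1/2}),\qquad Q(B_{\theta_3})\le\frac\kappa6\,Q(B_{\theta_2}). \tag{7}$$

Let $\beta$ be any $\Lambda$-locating function. Abbreviate $\beta(\cdot,x)$ to $\beta$ and $K(d(\cdot,x)/h)$ to $K$, and put $m_l=\int\beta^lK\,dQ$. Since $m_0\ge\kappa Q(B_{1/2})>0$, at least half of the measure $K\,dQ$ lies outside $B_{\theta_1}$. There $|\beta|>\theta_1h$. Hence
$$m_2\ge\tfrac12\theta_1^2h^2m_0,\qquad|m_1|\le\Lambda hm_0 .$$
The measure $K\,dQ$ also charges $B_{\theta_2}$, where $|\beta|\le\Lambda\theta_2h<\theta_1h$. So $\beta$ is not almost everywhere constant, and $m_0m_2>m_1^2$.

Define the signed measure
$$dW=\ell\,\Big(1-\frac{m_1}{m_2}\beta\Big)K\,dQ,\qquad \ell=\frac{m_2}{m_0m_2-m_1^2}>0 .$$
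It satisfies $W(\mathcal F)=1$ and $\int\beta\,dW=0$. On $B_{\theta_2}$ we have $|m_1\beta/m_2|\le1/2$. By (7),
$$W^+(B_{\theta_3})\le\tfrac32\ell\,Q(B_{\theta_3})\le\tfrac14\kappa\ell\,Q(B_{\theta_2})\le\tfrac12W^+(\mathcal F).$$

Replacing $\beta$ by $-\beta$ does not change $W$. By Lemma 4.5(a), we may thus assume $\beta>0$ on $B_1\setminus B_\eta$. Then $\beta\ge\theta_3h$ on $B_1\setminus B_{\theta_3}$, and $\beta\ge-\Lambda\eta h$ on all of $B_1$. Since $W^+(\mathcal F)\ge1$,
$$\Lambda h\,W^-(\mathcal F)\ge\int\beta\,dW^-=\int\beta\,dW^+\ge\Big(\frac{\theta_3}2-\Lambda\eta\Big)h\,W^+(\mathcal F)\ge\Lambda\eta h .$$
Thus $W^-(\mathcal F)\ge\eta$.

For (i), let $Q$ be the empirical measure, so that $W=\sum_jw_j\delta_{X_j}$. The event (6) does not involve $\beta$. Its four balls contain $B_\eta$, so by Chernoff's bounds it fails with probability at most $4\exp(-nP(B_\eta)/8)$.

For (ii), take $Q=P$ and the kernel $1_{[0,1]}$. The argument applies with the same constants, since it used only $\kappa1_{[0,1/2]}\le K\le1_{[0,1]}$. As $W^-\ne0$, we have $m_1\beta>m_2$ somewhere in $B_1$. Hence $\Lambda h|m_1|>m_2$. □

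**Proof of Corollary 4.2.** All integrals are over $B(x,h_n)$. Under (A1), let $S_N$ be the set of $x\in S$ such that $\Lambda h_n|\int\beta\,dP|\le\int\beta^2dP$ for all $n\ge N$. Theorem 4.1(ii), applied to $S_N$, shows that $S_N$ is monotone.

Under (A1′), fix a rational $c>0$. Let $S_{N,c}$ be the set of $x\in S$ such that, for all $n\ge N$,
$$\int\beta^2dP\ge ch_n^2\phi_x(h_n)>0,\qquad h_n\Big|\int\beta\,dP\Big|\le\frac c{4\Lambda^3}\int\beta^2dP .$$
If this set is not monotone, apply Lemma 4.5 to it with $n_0=N$ and $\eta=c/(4\Lambda^2)$. (The set is nonempty, so $c\le\Lambda^2$.) At the resulting $x$ and $h$,
$$\Big|\int\beta\,dP\Big|\ge\int|\beta|\,dP-2\Lambda\eta h\phi_x(h)\ge\frac c{2\Lambda}h\phi_x(h)\ge\frac c{2\Lambda^3h}\int\beta^2dP ,$$
where we used $\beta^2\le\Lambda h|\beta|$ and $|\beta|\le\Lambda h$. This is a contradiction.

In both cases, these countably many sets cover $S$ by (A4). If the assumptions are uniform, one of them equals $S$. □

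**Proof of Theorem 4.7.** Assume (a). Put $\beta(u,x)=d(u,x)$ if $u\ge x$, and $\beta(u,x)=-d(u,x)$ otherwise. If $u<x<u'$, then $|\beta(u,x)-\beta(u',x)|\le2Md(u,u')$ by (1). When $u$ and $u'$ are not on opposite sides of $x$, the triangle inequality suffices. This proves (b).

Still under (a), let $A,A'$ be finite sets at Hausdorff distance $r$, with $\min A\le\min A'$. Some $q\in A'$ is within $r$ of $\min A$, and $\min A\le\min A'\le q$. So $d(\min A,\min A')\le Mr$. This proves (d), which implies (c).

Lemma 4.3 shows that (b) implies (a). Finally, given an $L$-Lipschitz selection as in (c), put $p\to q$ when $p$ is selected from $\{p,q\}$. If $p\to v\to q$, comparing the sets $\{p,v\}$ and $\{q,v\}$ gives $d(p,v)\le Ld(p,q)$. Thus (3) holds with $C=L+1$, and (a) follows. □

**Proof of Theorem 4.8.** In a connected space, any two points are joined by $r$-chains for every $r>0$. Put $h_*=\min\{h_0,\operatorname{diam}S/3\}$. Lemma 4.6 gives
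$$\phi_x(\theta h)\le8C_0\theta\,\phi_x(h)\qquad(x\in S,\ h\le h_*,\ 0<\theta\le1). \tag{8}$$
In particular, $P$ has no atoms.

*(a) implies (b).* After rescaling, $\beta$ is a locating function for $d$. Almost surely all $\beta_j\ne0$. Since $\sum_jw_j\beta_j=0$, properness forces $s=\operatorname{sign}\beta$ to take both values.

Any symmetric function $f$ with values $\pm1$ satisfying (4) is constant. Indeed, by Lemma 4.4 each side of a triangle has the same value as another side, so all three values agree. Apply this to $f(p,q)=s(p,q)s(q,p)$. If $f\equiv1$, then $s$ is symmetric and hence constant, which is excluded. So $f\equiv-1$, and Lemma 4.3 gives (b).

*(b) implies (c).* If $y\le p<z$, then $d(y,z)\ge d(p,z)/M$, and likewise for the reversed order. Hence open rays are open sets.

Let $p<q$ and $D=d(p,q)$. The map that fixes $[p,q]$ and sends the two outer rays to $p$ and $q$ is continuous, so $[p,q]$ is connected. It therefore contains a point $z$ with $d(z,p)=d(z,q)\ge D/2$. It follows that
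$$B(z,D/(3M))\subset(p,q)\subset[p,q]\subset B(p,MD).$$
Put $T(x)=\mathbb P(X\le x)$, $\phi=\phi_{x_0}$ and $t=T(q)-T(p)$. Then $t>0$, and for small $D$,
$$C_0^{-1}\phi(D/(3M))\le t\le C_0\,\phi(MD).$$
So $T$ is strictly increasing and continuous. By compactness, $S$ has a least and a greatest point, where $T$ equals $0$ and $1$. Thus $T$ is a homeomorphism onto $[0,1]$, and $U=T(X)$ is uniform. Let $\gamma=T^{-1}$.

Take $\theta=1/(16C_0^2)$ in (8). For small $D$ we get $\phi(\theta D/(3M))<t\le\phi(MD/\theta)$, and so
$$\theta D/(3M)\le\omega(t)\le MD/\theta .$$
When $D$ is bounded away from $0$, so are $t$ and $\omega(t)$, and both $D$ and $\omega(t)$ are at most $\operatorname{diam}S$. This proves (c).

*(c) implies the last assertion, and hence (a).* The modulus of continuity $\mu$ of $\gamma$ is continuous, subadditive and comparable to $\omega$ on $[0,1]$. Subadditivity gives $\mu(t)\ge t\mu(1)/2$ there. So $\psi(t)=t+\mu(t)$ has the same three properties and is strictly increasing. Define
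$$d'(\gamma(t'),\gamma(t))=\psi(|t'-t|),\qquad\beta(\gamma(t'),\gamma(t))=\operatorname{sign}(t'-t)\,\psi(|t'-t|).$$
Then $d'$ is an equivalent, $1$-monotone metric, and $\beta$ is a $2$-locating function for it.

Let $x=\gamma(t)\in S_\varepsilon$ and $h\le\psi(\varepsilon)$. In the parameter, the $d'$-ball of radius $h$ is the interval with centre $t$ and half-length $\psi^{-1}(h)$. By symmetry, the left side of (A4) is zero. Likewise $m_1=0$, where now $m_l=\mathbb E\hat m_l$.

Put $N=\lceil2/\kappa\rceil$. Subadditivity gives $\psi^{-1}(h/(2N))\le\psi^{-1}(h/2)/N$, while $m_0\ge2\kappa\psi^{-1}(h/2)$. So the ball of radius $h/(2N)$ has probability at most $m_0/2$. Hence $m_2\ge h^2m_0/(8N^2)$.

Let $P_n$ be the empirical measure of the $\gamma^{-1}(X_i)$, and fix $\zeta>0$. Apply Bernstein's inequality to the intervals with endpoints on the grid of mesh $1/n$, and then the Borel–Cantelli lemma. Almost surely, for large $n$ and all intervals $I\subset[0,1]$,
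$$\big|P_n(I)-|I|\big|\le\zeta|I|+C_\zeta\ln n/n .$$
Integrating over levels gives $|\int g\,dP_n-\int g|\le\zeta\int g+C_\zeta\ln n/n$ for every $g:[0,1]\to[0,1]$ whose upper level sets are intervals. On each side of $t$, the function $K|\beta/h|^l$ is the difference of two such functions, namely $K$ and $K(1-|\beta/h|^l)$. Therefore, for $l=0,1,2$,
$$|\hat m_l-m_l|\le h^l\big(2\zeta m_0+4C_\zeta\ln n/n\big).$$
Since $\zeta$ is arbitrary, the bandwidth condition gives $\hat m_l-m_l=o(h^lm_0)$ uniformly on $S_\varepsilon$. So eventually $\hat m_0\hat m_2>\hat m_1^2$ and $h|\hat m_1|\le\hat m_2$ throughout $S_\varepsilon$. As $|\beta_j|\le h$ whenever $K_j>0$, all weights are nonnegative. □

**Proof of Theorem 4.9.** We may assume that $S$ has more than one point. Let $b$ be $\beta$ or its transpose, chosen to be Lipschitz in its first argument. Put $A_x^\pm=\{u:\pm b(u,x)\ge0\}$. These closed sets cover $S$ and meet only at $x$. Collapsing one of them to $x$ maps $S$ continuously onto the other, so both are connected.

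For $p,q$ in a countable dense set, let
$$E_{pq}=\{x:b(p,x)<0<b(q,x)\}.$$
Take distinct $x,y\in E_{pq}$. If $b(y,x)>0$, then $A_x^-$ contains $p$ and $x$ but not $y$. The continuous function $b(\cdot,y)$ does not vanish on it, so $b(x,y)<0$. If $b(y,x)<0$, the same argument with $A_x^+$ and $q$ gives $b(x,y)>0$. By Lemma 4.3, the Borel set $E_{pq}$ is monotone.

The points that lie in no $E_{pq}$ form the Borel sets $G^\pm=\{x:\pm b(\cdot,x)\ge0\}$. It remains to show that these are null. Suppose, by symmetry, that $P(G^+)>0$. Inequality (8) did not use compactness. With $\theta=1/(16C_0)$, it shows that for all $x$ and $h\le h_*$,
$$\int_{B(x,h)}|\beta(u,x)|\,dP(u)\ge\tfrac12\theta h\,\phi_x(h). \tag{9}$$
If $b=\beta$, then $\beta(\cdot,x)\ge0$ for $x\in G^+$. Since $\beta^2\le\Lambda^2h^2$ on the ball, (9) contradicts (A4).

If $b$ is the transpose, then $\beta(u,x)\ge0$ for all $u\in G^+$ and all $x$. Let $\mathcal A_hf(x)$ be the mean of $f$ over $B(x,h)$. By Fubini's theorem and (A1), $\mathcal A_h$ has norm at most $C_0$ on $L^1(P)$ for $h\le h_0$. Also, $\mathcal A_hf\to f$ uniformly for bounded Lipschitz $f$, and such functions are dense. Hence $\mathcal A_h1_{G^+}\to1_{G^+}$ in $L^1(P)$.

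Along a subsequence of $(h_n)$, for almost every $x\in G^+$, we thus have $P(B(x,h)\setminus G^+)=o(\phi_x(h))$. By (9),
$$\int_{B(x,h)}\beta(u,x)\,dP(u)\ge\big(\tfrac12\theta-o(1)\big)h\,\phi_x(h),$$
which again contradicts (A4). □

**Proof of Corollary 5.1.** Monotonicity passes to subsets and to bi-Lipschitz images. By Corollary 4.2 and Fubini's theorem, it suffices to prove that an $M$-monotone set $A\subset\mathbb R^2$ is Lebesgue null.

Otherwise $A$ has a point of outer density. Given a small $\varepsilon>0$, we may then rescale $A$ so that every point of the unit circle is within $\varepsilon$ of $A$. Choose points of $A$ within $\varepsilon$ of three equally spaced points of the circle, and name them so that $p<v<q$.

Following the third of the circle between the points near $p$ and $q$, we obtain a $3\varepsilon$-chain in $A$ from $p$ to $q$ that stays at distance at least $1$ from $v$. Two consecutive points of this chain satisfy $y<v<y'$. By (1), $1\le|y-v|\le3M\varepsilon$, which is false for small $\varepsilon$. □
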